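\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Truthful Task Assignment Is Global:\\ The Price of Truthfulness for Multi-Parameter Agents in the LOCAL Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Hirvonen and Ranjbaran introduced local distributed mechanisms and asked whether there are natural problems for which truthfulness has a real cost in locality. We show that for multi-parameter agents this cost can be as large as possible. Each edge of a network is a task that must be given to exactly one of its endpoints, and each node privately knows its opening cost and its cost for each incident task. Without incentives, one round suffices for a $\Delta$-approximation of the total cost, where $\Delta$ is the maximum degree. We prove that on \emph{every} connected simple graph $G$, if the costs are unbounded, every mechanism that is truthful in expectation and has \emph{any} finite expected approximation ratio needs $\diam(G)$ rounds in the worst case. When the network is known, the VCG mechanism attains this bound exactly.

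	For unbounded coverage costs on a path with two tasks per link we prove more. In every such mechanism, there is a profile at which changing one bid reassigns half of all tasks with probability arbitrarily close to one. This gives linear lower bounds for Las Vegas mechanisms and for local computation mechanisms.

	A separation remains for bounded integer costs. On the same $n$-node network, with known positions, cost parameters at most $W \geq n$, and a constant worst-case ratio $\alpha \geq 8$, the optimal high-probability running time of a truthful mechanism is $\Theta(\min\{n,\log W\})$. The lower bounds do not apply to single-parameter agents.
\end{abstract}

\section{Introduction}

A mechanism is an algorithm whose input is held by self-interested agents, together with payments that make it optimal for them to report the input correctly. Suppose that a job can be executed by either of two machines. We may give it to the machine that reports the smaller cost and pay that machine the larger report. Then neither machine gains by lying~\cite{vickrey}. Now suppose that the machines form a network and that there is one such job on each link. If the cost of a machine is the sum of the costs of its jobs, each link can hold its own auction. The result is truthful and optimal, and it takes a single round of communication.

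Costs often do not add up. A machine may have to be switched on before it can do any work, and then its second job is cheaper than its first. The Vickrey--Clarke--Groves (VCG) mechanism~\cite{vickrey,clarke,groves} is still truthful in this setting. However, it computes an exact optimum, and this requires communication across the network. The usual remedy in distributed computing is to settle for an approximation. Here this is easy: giving each job to the endpoint that could do it alone more cheaply is a constant approximation in networks of bounded degree.

Hirvonen and Ranjbaran~\cite{hr} showed that the same remedy can be compatible with incentives. They considered agents with one private parameter, and gave fast truthful approximations of weighted independent set, vertex cover and dominating set. Under the heading \emph{price of truthfulness}, they asked whether there are natural cases in which requiring truthfulness makes a problem less local.

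In this work we show that the example above is such a case. Without incentives it can be approximated in one round. With incentives, giving up optimality does not save a single round over VCG.

\subsection{Our contribution}

We study the assignment of the edges of a graph to their endpoints, each edge to exactly one endpoint, with the goal of minimising the total cost. In the basic version a node has a private opening cost, incurred if it receives any task, and a private cost for each task. With only opening costs this is weighted vertex cover. With only task costs it is a collection of independent auctions.

Our main result is Theorem~\ref{thm:diameter}. On every connected simple graph $G$ with unbounded costs, a mechanism that is truthful in expectation and has a finite expected approximation ratio needs $\diam(G)$ rounds in the worst case. The ratio may be any function of $G$. The nodes may know the network, share randomness, and execute the algorithm faithfully. The theorem also covers any bounded integer-valued function of the load in place of the opening cost, such as quadratic congestion. For each network and each choice of such functions it determines the exact round complexity, and VCG attains it. To our knowledge this is the first problem for which approximation is possible in constant time while truthful approximation requires global communication.

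The proof rests on a conservation law for influence (Lemma~\ref{lem:probe}). We move the type of one node around a pentagon. Truthfulness says that a certain sum along the pentagon is almost zero, and the approximation guarantee fixes the contribution of two of the sides. The remaining three sides relate the probabilities with which the node receives two of its tasks. Consequently, if a remote bid affects one of these tasks, then it also affects the other. That task is shared with a neighbour, and the argument can be repeated there. No characterisation of truthful mechanisms is needed, which is why the proof applies to randomised mechanisms.

The influence found in this way may have very small probability, so Theorem~\ref{thm:diameter} leaves room for mechanisms that are fast on most runs. In Section~\ref{sec:greedy} we exclude these for unbounded coverage costs, a subclass of monotone submodular costs, on a path with two tasks per link. On suitable inputs, every truthful mechanism with a finite ratio must reproduce the \emph{greedy independent set} of the path with probability close to one (Theorem~\ref{thm:greedy}). It therefore inherits the long dependency chains of the greedy algorithm. This gives linear lower bounds on Las Vegas running time, on the number of tasks reassigned after one update, and on the number of bids read to answer one query (Corollary~\ref{cor:greedy}).

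In Section~\ref{sec:discretisation} we consider integer cost parameters bounded by $W$. For opening costs, $W = \operatorname{poly}(n)$ with $W \geq n$, and a constant ratio that holds with probability $1-1/n$, the worst-case lower bound becomes $\Omega(\min\{\diam(G),\log n\})$. If the ratio only holds in expectation, we obtain $\Omega(\min\{\diam(G),\log\log n\})$ (Theorem~\ref{thm:bounded}). On the path with two tasks per link and known positions, we give a universally truthful $8$-approximation that runs in $O(\log(nW))$ rounds with high probability (Theorem~\ref{thm:upper}). For coverage costs and $W \geq n$ this is optimal among mechanisms with a constant worst-case ratio.

Two assumptions are essential to our argument. The agents have several private parameters (on a path with opening costs, three), and a task is executed exactly once. If a task may be executed by both endpoints, there is a truthful one-round $2\Delta$-approximation for monotone subadditive costs (Proposition~\ref{prop:duplicate}).

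\subsection{Open questions}

\begin{enumerate}
	\item \emph{Single-parameter agents.} Our proofs use closed walks in a type space of dimension at least two. They say nothing about the price of truthfulness for the single-parameter problems of~\cite{hr}.
	\item \emph{Small costs in wide networks.} The mechanism of Theorem~\ref{thm:upper} uses the fact that a path has small cuts. Is there a bounded-degree network on which polynomially bounded subadditive costs already force $n^{\Omega(1)}$ rounds?
	\item \emph{Las Vegas mechanisms on simple graphs.} Does a linear lower bound like that of Corollary~\ref{cor:greedy} hold for opening costs on an ordinary path?
	\item \emph{Expected ratios.} Is the doubly logarithmic bound of Theorem~\ref{thm:bounded}(b) tight?
\end{enumerate}

\subsection{Related work}

The model is due to Hirvonen and Ranjbaran~\cite{hr}. Their impossibility result concerns agents that lie about information they relay, whereas our lower bounds hold even when communication is trusted. Earlier hardness results in distributed mechanism design concern global tasks such as budget-balanced multicast cost sharing~\cite{fkss} and policy routing~\cite{fss}. Hassidim, Mansour, and Vardi~\cite{hmv} introduced local computation mechanisms, which answer queries about the outcome after reading few bids, and gave several constructions.

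The closest impossibility result that we know of is due to Eliaz and Gonen~\cite[Theorem 8.3]{eg}. They study deterministic truthful auctions for double-minded bidders in which the price of a bundle depends only on the bids that intersect it. Under standard normalisation assumptions they show that the ratio is unbounded. This can be read as a one-hop lower bound for a different problem. We handle every radius below the diameter, as well as randomisation. In the centralised setting, truthfulness is known to have a cost in communication and computation~\cite{pss}, and in value queries even for truthfulness in expectation~\cite{dv}.

Treating edges as tasks is a special case of the scheduling model of Nisan and Ronen~\cite{nr}. Christodoulou, Koutsoupias, and Kov\'acs studied it for makespan and other norms~\cite{ckk-graphs}, and they used submodular costs to obtain makespan lower bounds~\cite{ckk-submodular}. As in that literature, we exploit the fact that the owner of a task matters to both of its candidates. Minooei and Swamy~\cite{ms} gave centralised mechanisms for multidimensional vertex cover, and for facility location with public connection costs. Lemma~\ref{lem:walk} is a form of Rochet's cycle monotonicity~\cite{rochet}. Theorem~\ref{thm:upper} combines weighted VCG~\cite{roberts} with the idea of the isolation lemma~\cite{mvv}.

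\section{Preliminaries}

\subsection{Game theory and mechanism design}

The network is a connected loopless multigraph $G=(V,E)$ with $n \geq 2$ nodes. Nodes are agents and edges are \emph{tasks}. Let $E_v$ be the set of tasks incident to $v$, and let $\Delta = \max_v |E_v|$. An \emph{assignment} is a partition $S=(S_v)_{v \in V}$ of $E$ with $S_v \subseteq E_v$. The \emph{type} of $v$ is a private cost function $c_v \colon 2^{E_v} \to \mathbb{R}_{\geq 0}$ with $c_v(\emptyset)=0$, taken from a public domain. The cost of $S$ is $\sum_v c_v(S_v)$, and $\OPT$ is the minimum cost of an assignment.

A mechanism maps each profile of bids to a random assignment and to payments $P_v$ with finite expectations. It is \emph{truthful in expectation} if, whatever the others bid, each node $v$ maximises $\E[P_v - c_v(S_v)]$ by bidding its type. Deterministic truthful mechanisms are a special case. So are \emph{universally truthful} mechanisms, which are truthful for every outcome of their random choices. Below, \emph{truthful} means truthful in expectation.

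A mechanism is \emph{$(K,\eta)$-accurate} if on every profile of truthful bids its cost exceeds $K \cdot \OPT$ with probability at most $\eta$. It has \emph{worst-case ratio} $\alpha$ if it is $(\alpha,0)$-accurate. It has \emph{expected ratio} $\alpha$ if its expected cost is at most $\alpha \cdot \OPT$ on every profile. By Markov's inequality, it is then $(K,\alpha/K)$-accurate for all $K>0$.

\subsection{Task assignment problems}

For a set $A$ of tasks, let $[A]$ be the set function with value $1$ on the sets that intersect $A$ and $0$ on all others. We write $[e]$ for $[\{e\}]$. We use two families of domains.

\textbf{Load costs.} Each node has a public function $\gamma_v \colon \{0,\dots,|E_v|\} \to \{0,\dots,\Gamma\}$ with $\gamma_v(0)=0$, where $\Gamma \geq 1$ is an integer. Its types are
\[
	c_v(S) = f \cdot \gamma_v(|S|) + \sum_{e \in S} t_e,
\]
with private parameters $f, t_e \geq 0$. The node is \emph{linear} if $\gamma_v(k)=k\gamma_v(1)$ for all $k$, and \emph{nonlinear} otherwise. \emph{Opening costs} are the case in which $\gamma_v(k)=1$ for all $k \geq 1$.

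\textbf{Coverage costs.} The types are $c_v = \sum_{A \subseteq E_v} w_A [A]$ with private parameters $w_A \geq 0$. They are monotone and submodular, hence subadditive, and they include opening costs.

The parameters are unbounded unless we say otherwise. In the \emph{$W$-bounded} version of a domain they are integers in $\{0,\dots,W\}$.

\subsection{Distributed computing}

We use the trusted LOCAL model of~\cite{hr}. Each node receives a bid as its input. The nodes then faithfully run a synchronous algorithm with messages of unbounded size, and each node $v$ outputs $S_v$ and $P_v$. A mechanism \emph{runs in $T$ rounds} if all nodes always stop within $T$ rounds. A \emph{Las Vegas} implementation may have a random running time. We allow the nodes to know the network, their own positions in it, and the domains in advance.

The round lower bounds use only one property of the model: the probability that $v$ stops within $T$ rounds with a given set $S_v$ is determined by the bids within distance $T$ of $v$. Hence they allow shared randomness, and payments that are computed centrally. They also apply to ex-post Nash equilibria of protocols run by the agents themselves. Indeed, an agent can always follow the protocol with a false type, so such an equilibrium defines a truthful mechanism.

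Without incentives our problems are easy.

\begin{proposition} \label{prop:algorithm}
	For monotone subadditive costs, a $\Delta$-approximation can be computed deterministically in one round.
\end{proposition}

\begin{proof}
	Let $\mu_e$ be the minimum of $c_v(\{e\})$ over the endpoints $v$ of $e$. Give $e$ to an endpoint that attains it, breaking ties by identifiers. By subadditivity the cost is at most $\sum_e \mu_e$. If $S^*$ is optimal, monotonicity gives
	\begin{equation} \label{eq:mu}
		\sum_{e} \mu_e \leq \sum_v |S^*_v| \, c_v(S^*_v) \leq \Delta \cdot \OPT .
	\end{equation}
\end{proof}

For opening costs the algorithmic problem reduces locally to weighted vertex cover. Create a vertex $v$ weighted by the opening cost of $v$, and a vertex $(v,e)$ weighted by its cost for $e$. For each task $e=\{u,v\}$, join both of $u$ and $(u,e)$ to both of $v$ and $(v,e)$. A vertex cover must contain one whole side of this $K_{2,2}$, which determines an owner for $e$. For fixed $\varepsilon>0$, a $(2+\varepsilon)$-approximation can therefore be found in $O(\log\Delta/\log\log\Delta)$ rounds, regardless of the size of the costs~\cite{bcs}.

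\section{Truthfulness and the propagation of influence} \label{sec:tools}

In this section we fix a truthful mechanism and a node $v$. An \emph{environment} is a finitely supported distribution over the bids of the other nodes. Truthfulness is preserved when we average over an environment. Probabilities below are taken over both the environment and the mechanism.

\subsection{Closed walks of types}

Let $c^0$ be a set function and let $\varphi$ be a vector of set functions on $E_v$. We identify a vector $\theta$ with the cost function $c^0 + \theta \cdot \varphi$. For a fixed environment, let $\bar\varphi(\theta) = \E[\varphi(S_v)]$ when $v$ bids $\theta$.

\begin{lemma} \label{lem:walk}
	Let $\theta_0,\theta_1,\dots,\theta_N=\theta_0$ be types in the domain of $v$, and let $d_i = \theta_{i+1}-\theta_i$. Suppose that this walk consists of $k$ sides, that each side repeats a single step $d$, and that the values of each set function $d \cdot \varphi$ lie in an interval of length $R$. Then
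	\[
		0 \leq \sum_{i<N} d_i \cdot \bar\varphi(\theta_i) \leq kR .
	\]
\end{lemma}

\begin{proof}
	Let $U(\theta)$ be the expected cost minus the expected payment of a truthful node of type $\theta$. A node of type $\theta'$ that bids $\theta$ has expected net cost $U(\theta) + (\theta'-\theta)\cdot\bar\varphi(\theta)$, and this is at least $U(\theta')$. Applying this in both directions gives
	\[
		d_i \cdot \bar\varphi(\theta_{i+1}) \leq U(\theta_{i+1}) - U(\theta_i) \leq d_i \cdot \bar\varphi(\theta_i).
	\]
	Summing over $i$ yields $\sum_i d_i \cdot \bar\varphi(\theta_{i+1}) \leq 0 \leq \sum_i d_i \cdot \bar\varphi(\theta_i)$. On each side the difference of these two sums telescopes to $d \cdot (\bar\varphi(\text{start}) - \bar\varphi(\text{end}))$, which is at most $R$.
\end{proof}

\subsection{Passing influence through a node}

A \emph{probe} at $v$ consists of a set function $c^0$, set functions $x,y$ with values in $\{0,1\}$, a set function $z$ with values in $\{0,\dots,\Gamma\}$, integers $a \neq b$ with $|a|,|b| \leq \Gamma$, and positive integers $s$ and $H$. We write $(f,\ell,r)$ for the type $c^0 + fz + \ell x + ry$. The \emph{pentagon} of the probe is the following closed walk. We require its types to lie in the domain of $v$.
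\begin{center}
\begin{tabular}{llll}
	side & start & step & number of steps \\ \hline
	base & $(0,\,0,\,2\Gamma s + bs)$ & $(0,0,a-b)$ & $s$ \\
	ascent & $(0,\,0,\,2\Gamma s + as)$ & $(0,1,0)$ & $H$ \\
	ceiling & $(0,\,H,\,2\Gamma s + as)$ & $(1,0,-a)$ & $s$ \\
	descent & $(s,\,H,\,2\Gamma s)$ & $(0,-1,0)$ & $H$ \\
	floor & $(s,\,0,\,2\Gamma s)$ & $(-1,0,b)$ & $s$
\end{tabular}
\end{center}
The \emph{points} of a side are the starting points of its steps. All points are integral and satisfy
\[
	0 \leq f \leq s, \qquad 0 \leq \ell \leq H, \qquad \Gamma s \leq r \leq 3\Gamma s .
\]
On the base we have $f=\ell=0$.

In our applications $x$ indicates whether $v$ receives a particular task. The approximation guarantee will force $x=0$ on the ceiling and $x=1$ on the floor. The numbers $a$ and $b$ are the effects of $y$ on $z$ in these two cases, so $a \neq b$ expresses that the costs are not additive.

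\begin{lemma} \label{lem:probe}
	Consider a probe and two environments. Suppose that there are constants $z_0,z_1 \in [0,\Gamma]$, $\eta \geq 0$, and $X \geq 0$ such that
	\begin{enumerate}[label=(\roman*),noitemsep]
		\item in both environments, $\Pr[z-ay \neq z_0] \leq \eta$ at every point of the ceiling and $\Pr[z-by \neq z_1] \leq \eta$ at every point of the floor, and
		\item at every point of the pentagon, the two values of $\Pr[x=1]$ differ by at most $X$.
	\end{enumerate}
	Let $Y$ and $Y'$ be the values of $\Pr[y=1]$ in the two environments when $v$ bids a uniformly random point of the base. Then
	\[
		|Y-Y'| \leq \frac{2H}{s}\,X + 8\Gamma\eta + \frac{10\Gamma}{s}.
	\]
\end{lemma}

\begin{proof}
	Apply Lemma~\ref{lem:walk} with $\varphi=(z,x,y)$, $k=5$, and $R=2\Gamma$. In each environment the sum lies in $[0,10\Gamma]$, so the two sums differ by at most $10\Gamma$. We compare them side by side.

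	The contributions of the base differ by exactly $|a-b|\,s\,|Y-Y'| \geq s|Y-Y'|$. By (ii), those of the ascent and the descent differ by at most $2HX$ in total. A step of the ceiling contributes $\E[z-ay]$. Since $|z-ay-z_0| \leq 2\Gamma$ always holds, (i) shows that this is within $2\Gamma\eta$ of $z_0$ in both environments. So the contributions of the ceiling differ by at most $4\Gamma\eta s$, and the same holds for the floor. Therefore $s|Y-Y'| \leq 2HX + 8\Gamma\eta s + 10\Gamma$.
\end{proof}

\subsection{Choosing the scales}

We will apply Lemma~\ref{lem:probe} along a path on which the costs grow rapidly. Fix integers $m,\Gamma \geq 1$ and a real $0<\varepsilon \leq 1$. Given positive integers $K_0,\dots,K_{m-1}$, define for $0 \leq i < m$
\begin{align*}
	\varepsilon_0 &= \varepsilon, & \varepsilon_{i+1} &= \frac{\varepsilon_i}{400\Gamma K_i^2}, & \eta_i &= \frac{\varepsilon_i}{50\Gamma}, \\
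	s_0 &= \lceil 200\Gamma/\varepsilon_m \rceil, & s_{i+1} &= 9K_i s_i, & H_i &= 9\Gamma K_i s_{i+1}.
\end{align*}
These numbers form an \emph{$(m,\Gamma,\varepsilon)$-ladder} for a mechanism if the mechanism is $(K_i,\eta_i)$-accurate for all $i<m$. The \emph{height} of the ladder is $M=\max_i H_i$. All cost parameters in our constructions will be integers in $\{0,\dots,M\}$. For later use, note that
\begin{equation} \label{eq:ladder}
	2H_i/s_i = 162\Gamma K_i^2, \qquad \Gamma\eta_i = \varepsilon_i/50, \qquad \Gamma/s_i \leq \varepsilon_i/200 .
\end{equation}

\begin{lemma} \label{lem:ladder}
	There is an absolute constant $C$ such that the following holds for every integer $\alpha \geq 2$.
	\begin{enumerate}[label=(\alph*),noitemsep]
		\item A mechanism with expected ratio $\alpha$ has an $(m,\Gamma,\varepsilon)$-ladder of height at most $(\Gamma\alpha/\varepsilon)^{C3^m}$.
		\item An $(\alpha,\eta)$-accurate mechanism with $\eta \leq \varepsilon(\Gamma\alpha)^{-Cm}$ has an $(m,\Gamma,\varepsilon)$-ladder of height at most $(\Gamma\alpha)^{Cm}/\varepsilon^3$.
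	\end{enumerate}
\end{lemma}

\begin{proof}
	Since $\prod_i 400\Gamma K_i^2 \leq 1/\varepsilon_m$, both $s_m/s_0$ and every $9\Gamma K_i$ are at most $1/\varepsilon_m$. Hence $M \leq 201\Gamma/\varepsilon_m^3$.

	For (a), note that $\eta_i$ depends only on $K_0,\dots,K_{i-1}$. We may therefore choose $K_i = \lceil \alpha/\eta_i \rceil \leq 51\Gamma\alpha/\varepsilon_i$ one after another. With $Q^2 = 400 \cdot 51^2\,\Gamma^3\alpha^2$ we get $Q/\varepsilon_{i+1} \leq (Q/\varepsilon_i)^3$, and so $1/\varepsilon_m \leq (Q/\varepsilon)^{3^m}$.

	For (b), take $K_i=\alpha$. Then $\varepsilon_m = \varepsilon(400\Gamma\alpha^2)^{-m}$, and $\eta_i \geq \varepsilon_m \geq \eta$ if $C$ is large enough.
\end{proof}

\section{A tight lower bound for every network} \label{sec:diameter}

In this section $G$ is a simple graph and the nodes have load costs. Call two nodes \emph{linked} if they are joined by a path whose inner nodes are all nonlinear. In particular, neighbours are linked. Let $D$ be the largest distance in $G$ between two linked nodes.

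\begin{theorem} \label{thm:diameter}
	Let $G$ be a connected simple graph with unbounded load costs. No mechanism that is truthful in expectation and has a finite expected ratio runs in fewer than $D$ rounds. If the network is known, there is a deterministic truthful mechanism that computes an optimal assignment in $D$ rounds. For opening costs, $D=\diam(G)$.
\end{theorem}

The lower bound follows from Lemma~\ref{lem:path}, which does not mention communication at all.

\subsection{Influence along an induced path}

\begin{lemma} \label{lem:path}
	Let $v_0,\dots,v_m$ be an induced path whose inner nodes are nonlinear, and let $e_j=\{v_{j-1},v_j\}$. Suppose that a truthful mechanism has an $(m,\Gamma,1/2)$-ladder of height $M$, and that its domain contains all $M$-bounded load costs. Then there are two profiles that differ only in the bid of $v_0$ and give different probabilities to the event $e_m \in S_{v_m}$.
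\end{lemma}

\begin{proof}
	\emph{Tasks outside the path.} Since an inner node $v_j$ is nonlinear, there is a $k_j \leq |E_{v_j}|-2$ such that
	\[
		a_j = \gamma_{v_j}(k_j+1)-\gamma_{v_j}(k_j) \quad\text{and}\quad b_j = \gamma_{v_j}(k_j+2)-\gamma_{v_j}(k_j+1)
	\]
	are different. Choose a set $B_j$ of $k_j$ tasks of $v_j$ that are not on the path, and let $B_0=B_m=\emptyset$. As the path is induced, a task outside it has at most one endpoint $v_j$ on it. If such a task is in $B_j$, it costs $0$ for $v_j$ and $M$ for its other endpoint. Otherwise it costs $M$ for $v_j$ and $0$ for its other endpoint. All remaining parameters of the nodes outside the path are $0$. An assignment of cost less than $M$ is \emph{tidy}: among the tasks outside the path, each $v_j$ receives exactly $B_j$.

	\emph{Types on the path.} At an inner node $v_j$ we use the probe with
	\[
		y=[e_j], \qquad x=[e_{j+1}], \qquad z(S)=\gamma_{v_j}(|S|), \qquad (a,b,s,H)=(a_j,b_j,s_j,H_j),
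	\]
	where $c^0$ consists of the task costs just defined. We say that $v_j$ \emph{rests} if it bids a point of its base. Node $v_m$ always has $f=0$ and cost $\Gamma s_m$ for $e_m$, and we regard this as resting. Thus a resting node $v_j$ pays at least $\Gamma s_j$ for $e_j$ and nothing for $e_{j+1}$. Node $v_0$ has $f=0$, and its cost for $e_1$ is $0$ in \emph{world 0} and $H_0$ in \emph{world 1}.

	\emph{The optimum.} Let $1 \leq i \leq m$. Suppose that all inner nodes bid points of their pentagons, that $v_i$ has $\ell=0$ (or $i=m$), and that all nodes after $v_i$ rest. Give $e_q$ to $v_q$ for $q \leq i$ and to $v_{q-1}$ for $q>i$, and give every other task to an endpoint for which its task cost is $0$. Then $v_q$ pays at most $4\Gamma s_q$ for $1 \leq q \leq i$, and nobody else pays anything. Since $s_{q+1} \geq 9s_q$, in both worlds
	\begin{equation} \label{eq:opt-path}
		\OPT \leq 5\Gamma s_i .
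	\end{equation}

	\emph{The induction.} For $1 \leq j \leq m$, fix points of the pentagons of $v_1,\dots,v_{j-1}$, and let $v_j,\dots,v_m$ bid independent uniformly random resting types. Consider the absolute difference of $\Pr[e_j \in S_{v_j}]$ between the two worlds, and let $J_j$ be its maximum over the choices of the fixed points. We show that $J_j \geq \varepsilon_j$.

	Let $j=1$. In world 0 we have $\OPT=0$, by giving each $e_q$ to $v_{q-1}$. So $v_1$ receives $e_1$ with probability at most $\eta_0$. In world 1, \eqref{eq:opt-path} gives $K_0 \cdot \OPT < H_0$, so $v_0$ receives $e_1$ with probability at most $\eta_0$. Hence $J_1 \geq 1-2\eta_0 \geq \varepsilon_1$.

	Now let $1 \leq j<m$, and fix types of $v_1,\dots,v_{j-1}$ that attain $J_j$. Together with random resting types of $v_{j+1},\dots,v_m$, the two worlds give two environments for $v_j$. We check the hypotheses of Lemma~\ref{lem:probe}.
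	\begin{itemize}
		\item On the floor, \eqref{eq:opt-path} with $i=j$ gives $K_j \cdot \OPT < \Gamma s_{j+1} \leq M$. With probability at least $1-\eta_j$, the assignment is therefore tidy and $v_{j+1}$ does not receive $e_{j+1}$. Then $x=1$ and $z-b_jy=\gamma_{v_j}(k_j+1)$.
		\item On the ceiling, \eqref{eq:opt-path} with $i=j+1$ gives $K_j \cdot \OPT < H_j \leq M$. With probability at least $1-\eta_j$, the assignment is tidy and $x=0$. Then $z-a_jy=\gamma_{v_j}(k_j)$.
		\item Exactly one of $v_j$ and $v_{j+1}$ receives $e_{j+1}$. So (ii) holds with $X=J_{j+1}$.
	\end{itemize}
	Lemma~\ref{lem:probe} and \eqref{eq:ladder} now give
	\[
		\varepsilon_j \leq J_j \leq 162\Gamma K_j^2 J_{j+1} + \tfrac{8}{50}\varepsilon_j + \tfrac{10}{200}\varepsilon_j ,
	\]
	and so $J_{j+1} \geq \varepsilon_j/(324\Gamma K_j^2) \geq \varepsilon_{j+1}$.

	In particular $J_m>0$. No bid is random in the definition of $J_m$, so this gives the two profiles.
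\end{proof}

\subsection{Proof of Theorem~\ref{thm:diameter}}

\begin{proof}
	Take two linked nodes at distance $D$. Among the paths between them with nonlinear inner nodes, choose a shortest one, $v_0,\dots,v_m$. It is induced, because a chord would shorten it. A mechanism with a finite expected ratio has a ladder by Lemma~\ref{lem:ladder}(a). By Lemma~\ref{lem:path}, the distribution of the output of $v_m$ depends on the bid of $v_0$. Hence the mechanism needs $D$ rounds.

	For the upper bound, partition the tasks into the finest classes such that all tasks of each nonlinear node lie in one class. Linear nodes have additive costs, so every cost function is a sum over the classes. Running VCG separately in each class is therefore truthful and optimal. Any two endpoints of tasks of one class are linked. In $D$ rounds each of them learns all bids relevant to the class, and computes the assignment and its own payment using a common tie-breaking rule.

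	With opening costs every node of degree at least two is nonlinear, so all pairs of nodes are linked.
\end{proof}

\subsection{Executing tasks twice}

The proof used that a task is received by \emph{exactly} one endpoint. This cannot be dropped. The following mechanism is a variant of the threshold mechanisms of Minooei and Swamy~\cite{ms}.

\begin{proposition} \label{prop:duplicate}
	Suppose that the costs are monotone and subadditive, and that a task may be given to both of its endpoints. Then there is a deterministic truthful one-round $2\Delta$-approximation.
\end{proposition}

\begin{proof}
	Offer $v$ the price $p_v(e)=c_u(\{e\})$ for each task $e$ with other endpoint $u$. Give $v$ an inclusion-maximal set $S_v$ that maximises $\sum_{e \in S_v} p_v(e) - c_v(S_v)$, and pay it these prices. The prices do not depend on the bid of $v$, so this is truthful.

	Let $L_v=\{e \in E_v : c_v(\{e\}) \leq p_v(e)\}$. By subadditivity, adding a task of $L_v$ never lowers the profit, so $L_v \subseteq S_v$. Thus every task is executed. Comparing $S_v$ with $L_v$ gives
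	\[
		c_v(S_v) \leq c_v(L_v) + \sum_{e \in S_v \setminus L_v} p_v(e) \leq \sum_{e \in S_v} \mu_e .
	\]
	The total cost is at most $2\sum_e \mu_e$, and \eqref{eq:mu} completes the proof.
\end{proof}

\section{Mechanisms with random running time} \label{sec:greedy}

The \emph{double path} has nodes $v_0,\dots,v_m$, where $n=m+1$. Between $v_{j-1}$ and $v_j$ there are two tasks, a \emph{signal} $g_j$ and a \emph{handle} $h_j$. Let $A_j$ be the set of signals incident to $v_j$. We consider the coverage costs
\[
	c_j = F_j[A_j] + r_j[h_j],
\]
where the second term is absent for $j=0$. For $Z \subseteq \{0,\dots,m\}$, let $c^Z$ be the profile obtained by setting $F_j=0$ for all $j \in Z$. Define the \emph{greedy independent set} $I(Z)$ by scanning $j=m,m-1,\dots,0$ and taking $j$ if $j \notin Z$ and $j+1$ was not taken.

\begin{theorem} \label{thm:greedy}
	Let $0<\delta \leq 1$. Consider a mechanism for unbounded coverage costs on the double path that is truthful in expectation and has a finite expected ratio. There are positive integers $F_j,r_j$ such that for every $Z$, on the profile $c^Z$, with probability at least $1-\delta$ no node $v_j$ with $j \in I(Z)$ receives a signal.
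\end{theorem}

The approximation guarantee alone would only decide the first few nodes. Once a large cost $F_j$ has to be paid, it dominates $\OPT$, and an algorithm may treat all cheaper nodes carelessly. We show that a truthful mechanism cannot do so. A cost that $v_j$ pays in any case has almost no influence on its handle $h_j$. By Lemma~\ref{lem:probe}, it then has almost no influence on anything further down the path.

\subsection{Unavoidable costs have no influence}

\begin{lemma} \label{lem:greedy}
	Let $\varepsilon=\delta/(n2^{n+1})$. Suppose that a truthful mechanism on the double path has an $(m,1,\varepsilon)$-ladder of height $M$, and that its domain contains all $M$-bounded coverage costs. Then the conclusion of Theorem~\ref{thm:greedy} holds with $F_j,r_j \leq M$.
\end{lemma}

\begin{proof}
	Draw all $F_j$ and $r_j$ independently and uniformly from $\{2s_j,\dots,3s_j-1\}$. Fix $Z$ and write $I=I(Z)$. We show that on $c^Z$ each node of $I$ receives a signal with probability at most $2\varepsilon$, where the probability includes this draw. The sum of these probabilities over all $Z$ and all nodes of $I(Z)$ is then at most $\delta$. Hence some draw works for all $Z$ at once.

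	\emph{Tails.} In the \emph{actual tail from $i$}, the nodes $v_i,\dots,v_m$ bid their random types in $c^Z$. The \emph{reduced tail from $i$} is the same, except that $F_q=0$ for every $q \geq i$ with $q \notin I$. For $q<m$, call a type of $v_q$ \emph{light} if it assigns cost at most $7s_q$ to $E_{v_q} \setminus \{h_{q+1}\}$.

	Let $i<m$. Suppose that $v_0,\dots,v_i$ bid light types and that the tail from $i+1$ is reduced. We claim that
	\begin{align}
		\OPT &\leq 8s_i \quad\text{if } c_i(E_{v_i}) \leq 7s_i, \label{eq:opt-floor} \\
		\OPT &\leq 4s_{i+1} \quad\text{in any case.} \label{eq:opt-ceiling}
	\end{align}
	Give $g_q$ and $h_q$ to $v_q$ for $q \leq i$, and give $g_{i+1}$ and $h_{i+1}$ to $v_i$. For $q>i+1$, give $h_q$ to $v_{q-1}$ and give $g_q$ to an endpoint outside $I$. The tail pays nothing, and $\sum_{q \leq i} 7s_q \leq 8s_i$. This proves \eqref{eq:opt-floor}. Moving $h_{i+1}$ to $v_{i+1}$ gives an assignment of cost at most $8s_i+3s_{i+1}$, which proves \eqref{eq:opt-ceiling}.

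	For $1 \leq i \leq m$, fix light types of $v_0,\dots,v_{i-1}$ and compare $\Pr[h_i \in S_{v_i}]$ under the actual and the reduced tail from $i$. Let $J_i$ be the supremum of the absolute difference over the fixed types. We have $J_m=0$, because $m \notin I$ implies $m \in Z$. We will show by downward induction that $J_i \leq \varepsilon_i$.

	\emph{Two probes.} Let $0 \leq i<m$, and fix light types of $v_0,\dots,v_{i-1}$. The actual and the reduced tail from $i+1$ give two environments for $v_i$, which we also call actual and reduced. We use two probes, both with $\Gamma=1$, $(a,b,s,H)=(1,0,s_i,H_i)$, and $x=[h_{i+1}]$.
	\begin{itemize}
		\item The \emph{handle probe}, for $i \geq 1$, has $y=[h_i]$, $z=[\{h_i,h_{i+1}\}]$, and $c^0=F[A_i]$ for a fixed integer $0 \leq F<3s_i$.
		\item The \emph{signal probe} has $y=[A_i]$, $z=[A_i \cup \{h_{i+1}\}]$, and $c^0=r_i[h_i]$ for a fixed $r_i$ (with $c^0=0$ if $i=0$).
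	\end{itemize}
	A uniformly random point of the base is exactly a random choice of $r_i$ in the first probe, and of $F_i$ in the second. In both probes $x=0$ implies $z-y=0$, and $x=1$ implies $z=1$. All points of both pentagons are light, and those with $\ell=0$ satisfy $c_i(E_{v_i}) \leq 7s_i$. In particular, hypothesis (ii) of Lemma~\ref{lem:probe} holds with $X=J_{i+1}$.

	Consider the reduced environment. On the floor, \eqref{eq:opt-floor} gives $K_i \cdot \OPT < 2s_{i+1} \leq r_{i+1}$, so $x=1$ with probability at least $1-\eta_i$. On the ceiling, \eqref{eq:opt-ceiling} gives $K_i \cdot \OPT<H_i$, so $x=0$ with probability at least $1-\eta_i$. In the actual environment the optimum may be far larger, but by (ii) these probabilities change by at most $J_{i+1}$. So hypothesis (i) holds with $\eta=\eta_i+J_{i+1}$. For both probes, Lemma~\ref{lem:probe} gives
	\begin{equation} \label{eq:beta}
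		|Y-Y'| \leq \beta_i := (162K_i^2+8)J_{i+1} + 8\eta_i + 10/s_i .
	\end{equation}

	\emph{The induction step.} Let $i \geq 1$. If $i \in I$ or $i \in Z$, then $v_i$ bids in the same way in the two tails from $i$. Averaging \eqref{eq:beta} for the handle probe over its coefficient of $[A_i]$ gives $J_i \leq \beta_i$.

	Otherwise $i+1 \in I$, and we must also account for replacing $F_i$ by $0$. We do this in the reduced environment. Write $(F,r)$ for the type $F[A_i]+r[h_i]$, and let $Y_F$ be the probability that $v_i$ receives $h_i$ when it bids $(F,r_i)$ with $r_i$ random. For a fixed $F_i$, apply Lemma~\ref{lem:walk} to the rectangle
	\[
		(0,2s_i) \to (0,3s_i) \to (F_i,3s_i) \to (F_i,2s_i) \to (0,2s_i),
	\]
	traversed in unit steps. The sum lies in $[0,4]$. At every point, \eqref{eq:opt-floor} gives $K_i \cdot \OPT<2s_{i+1} \leq F_{i+1}$. Node $v_{i+1}$ keeps its cost $F_{i+1}$ in the reduced tail, so $v_i$ receives $g_{i+1}$ with probability at least $1-\eta_i$. The two sides along which $F$ changes therefore cancel up to $F_i\eta_i \leq 3s_i\eta_i$. The other two sides contribute $s_i(Y_0-Y_{F_i})$ up to an error of $1$, which arises because their starting points are shifted by one step. Hence $|Y_0-Y_{F_i}| \leq 3\eta_i+5/s_i$, and so $J_i \leq \beta_i+3\eta_i+5/s_i$.

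	If $J_{i+1} \leq \varepsilon_{i+1}$, then \eqref{eq:ladder} gives
	\[
		\beta_i+3\eta_i+\frac{5}{s_i} \leq \Bigl(\frac{170}{400}+\frac{11}{50}+\frac{15}{200}\Bigr)\varepsilon_i \leq \varepsilon_i .
	\]
	This completes the induction. It also shows that $\beta_i \leq \varepsilon$ for all $0 \leq i<m$.

	\emph{The nodes of $I$.} Let $i \in I$, and let $v_0,\dots,v_{i-1}$ bid their types in $c^Z$, which are light. First suppose that the tail from $i$ is reduced. If $i=0$, then $\OPT=0$. If $i \geq 1$, then \eqref{eq:opt-floor} for $i-1$ gives $K_{i-1} \cdot \OPT<2s_i \leq F_i$. In both cases $v_i$ receives a signal with probability at most $\eta_0 \leq \varepsilon$. If $i=m$, the reduced tail is the actual one. If $i<m$, then \eqref{eq:beta} for the signal probe, averaged over $r_i$ and the types of $v_0,\dots,v_{i-1}$, shows that passing to the actual tail adds at most $\beta_i \leq \varepsilon$.
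\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy} and its consequences}

Theorem~\ref{thm:greedy} follows from Lemmas~\ref{lem:ladder}(a) and~\ref{lem:greedy}. It has the following consequences.

\begin{corollary} \label{cor:greedy}
	Under the hypotheses of Theorem~\ref{thm:greedy} or Lemma~\ref{lem:greedy}, the following hold for the profile $c^\emptyset$.
	\begin{enumerate}[label=(\alph*),noitemsep]
		\item If $v_m$ changes its bid to obtain $c^{\{m\}}$, all $m$ signals change owner with probability at least $1-2\delta$, however the two runs are coupled.
		\item In any Las Vegas implementation, $v_0$ runs for at least $n-1$ rounds with probability at least $1-2\delta$.
		\item Any procedure that reports the owner of $g_1$ with the distribution prescribed by the mechanism reads at least $(1-2\delta)m/2$ bids in expectation.
	\end{enumerate}
\end{corollary}

\begin{proof}
	We have $I(\emptyset)=\{m,m-2,\dots\}$ and $I(\{m\})=\{m-1,m-3,\dots\}$. Every signal has one endpoint in each of these sets, which gives (a).

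	Consider the two events that $v_0$ stops within $m-1$ rounds with, respectively without, the task $g_1$. Each has the same probability on $c^\emptyset$ as on $c^{\{m\}}$, and each has probability at most $\delta$ on one of these profiles. This gives (b).

	For each $k \in I(\emptyset)$ with $k \geq 1$, the sets $I(\emptyset)$ and $I(\{k\})$ contain opposite endpoints of $g_1$. By the same argument, on $c^\emptyset$ the procedure answers without reading the bid of $v_k$ with probability at most $2\delta$. There are at least $m/2$ such $k$, which gives (c).
\end{proof}

\section{Discretisation} \label{sec:discretisation}

The costs used above grow at least exponentially along the path. In this section we study what happens when they are bounded.

\subsection{Lower bounds for bounded costs}

\begin{theorem} \label{thm:bounded}
	There is an absolute constant $\kappa>0$ such that the following holds for all integers $\alpha,W \geq 2$ and all mechanisms for $W$-bounded costs that are truthful in expectation.
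	\begin{enumerate}[label=(\alph*)]
		\item For opening costs on a connected simple graph $G$, an $(\alpha,\eta)$-accurate mechanism that runs in $T$ rounds has
		\[
			T \geq \min\Bigl\{\diam(G),\ \Bigl\lfloor \frac{\kappa \log \min\{W,1/\eta\}}{\log\alpha} \Bigr\rfloor\Bigr\}.
		\]
		\item In the same setting, a mechanism with expected ratio $\alpha$ that runs in $T$ rounds has $T \geq \min\{\diam(G), \lfloor \log_3(\kappa\log W/\log\alpha) \rfloor\}$.
		\item For coverage costs on the double path, every Las Vegas mechanism with worst-case ratio $\alpha$ has a profile on which it runs for at least $\min\{n-1,\lfloor \kappa\log W/\log\alpha \rfloor\}$ rounds with probability at least $3/4$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	In each part let $m$ be the claimed bound, and assume that $m \geq 1$. For (a) and (b), take two nodes at distance $m$ and a shortest path between them. It is induced and its inner nodes are nonlinear. For small enough $\kappa$, Lemma~\ref{lem:ladder} gives an $(m,1,1/2)$-ladder of height at most $W$. Now apply Lemma~\ref{lem:path}.

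	For (c), keep the tasks among the first $m+1$ nodes, and make all other tasks free for both endpoints. This leaves a truthful mechanism with the same ratio on a double path with $m+1$ nodes. For $\delta=1/8$, the parameter $\varepsilon$ of Lemma~\ref{lem:greedy} is $2^{-O(m)}$. Lemma~\ref{lem:ladder}(b) then gives a ladder of height $\alpha^{O(m)} \leq W$, and we apply Corollary~\ref{cor:greedy}(b).
\end{proof}

\subsection{A matching mechanism}

\begin{theorem} \label{thm:upper}
	Consider the double path with known positions, and integer-valued monotone subadditive costs with values at most $W$. There is a universally truthful Las Vegas mechanism with worst-case ratio $8$ that computes the assignment and the payments in $O(\log(nW))$ rounds with probability at least $1-1/n$.
\end{theorem}

The mechanism is weighted VCG. Its weights rise and fall exponentially along the path, so that the tasks at a peak are hardly affected by nodes beyond the neighbouring valleys.

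Let $k=\lceil \log_2(192n^2W) \rceil$ and $\lambda_j=2^{-\dist(j,\,2k\mathbb{Z})}$. A \emph{peak} is a multiple $p$ of $2k$ with $0 \leq p<m$, and its \emph{peak tasks} are $g_{p+1}$ and $h_{p+1}$. For each of them, $v_p$ draws $\xi_e$ independently and uniformly from $[0,1/8]$. The mechanism outputs the lexicographically first assignment $S^*$ that minimises
\[
	\Phi(S)=\sum_j \lambda_j c_j(S_{v_j}) + \sum_{\text{peaks } p}\ \sum_{e \in S_{v_p} \cap \{g_{p+1},h_{p+1}\}} \xi_e .
\]
It pays $v_j$ the amount
\[
	c_j(S^*_{v_j}) + \frac{1}{\lambda_j}\Bigl(\min_{S:\,S_{v_j}=\emptyset}\Phi(S) - \Phi(S^*)\Bigr).
\]

\begin{lemma} \label{lem:upper-ratio}
	The mechanism is universally truthful and has worst-case ratio $8$.
\end{lemma}

\begin{proof}
	Fix the numbers $\xi_e$. The minimum in the payment does not depend on the bid of $v_j$. The utility of $v_j$ is therefore a constant minus $\Phi(S^*)/\lambda_j$, where $\Phi$ is evaluated with its true cost. A truthful bid maximises this.

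	Fix a node $v=v_j$, and move each task $e \in S^*_v$ with $c_j(\{e\})>\mu_e$ to its other endpoint. This cannot decrease $\Phi$. Neighbouring weights differ by a factor of $2$. By subadditivity, the new term of $v$ plus the increase in the terms of its neighbours is at most $2\lambda_j\sum_{e \in S^*_v}\mu_e$. The random term increases by at most $1/4$, and only if $v$ is incident to a peak task, in which case $\lambda_j \geq 1/2$. Hence $c_j(S^*_v) \leq 2\sum_{e \in S^*_v}\mu_e+1/2$. The costs are integers, so we may drop the last term. Summing over the nodes and using \eqref{eq:mu} with $\Delta \leq 4$ gives the ratio.
\end{proof}

\begin{lemma} \label{lem:upper-time}
	The mechanism can be implemented so that all nodes stop within $O(k)$ rounds with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
	The \emph{window} of a peak $p$ consists of the nodes $v_j$ with $|j-p|<k$ and their tasks. Let $\Phi_p$ consist of the terms of $\Phi$ that belong to these nodes and to the peak $p$. The only other terms that depend on the tasks of the window are those of $v_{p-k}$ and $v_{p+k}$. Their sum lies in $[0,\tau]$, where $\tau=2^{1-k}W$.

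	For each of the four assignments $\sigma$ of the peak tasks of $p$, let $\Psi(\sigma)$ be the minimum of $\Phi_p$ subject to $\sigma$. Call $p$ \emph{settled} if one value $\Psi(\sigma)$ is smaller than each of the others by more than $\tau$. This can be checked from the window alone. If $p$ is settled, every minimiser of $\Phi$ agrees with this $\sigma$, since otherwise we could decrease $\Phi$ by reassigning the tasks of the window. The same argument applies to minimisers subject to $S_{v_j}=\emptyset$, provided that $|j-p|>k$.

	For $\sigma \neq \sigma'$, the difference $\Psi(\sigma)-\Psi(\sigma')$ is $\pm\xi_e$ plus a quantity independent of $\xi_e$, for some peak task $e$. It lies in $[-\tau,\tau]$ with probability at most $16\tau$. There are six pairs, so $p$ is unsettled with probability at most $96\tau \leq 1/n^2$. With probability at least $1-1/n$, all peaks are settled.

	Node $v_j$ gathers information until it finds, on each side, either the end of the path or a settled peak $p$ with $|j-p|>k$. Fixing the tasks of these peaks splits both minimisation problems that $v_j$ needs into independent parts. The outer parts are the same in both problems and cancel in the payment. The lexicographically first minimiser is lexicographically first in each part. So $v_j$ can compute its tasks and its payment. If all peaks are settled, it only has to look to distance $4k+1$.
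\end{proof}

Lemmas~\ref{lem:upper-ratio} and~\ref{lem:upper-time} prove Theorem~\ref{thm:upper}.

\subsection{Optimality}

On the double path, $W$-bounded coverage costs have values at most $15W$, and every mechanism can be computed in $n-1$ rounds. Theorems~\ref{thm:bounded}(c) and~\ref{thm:upper} therefore give the following.

\begin{corollary}
	Consider $W$-bounded coverage costs with $W \geq n$ on the double path with known positions, and fix a constant $\alpha \geq 8$. Among Las Vegas mechanisms that are truthful in expectation and have worst-case ratio $\alpha$, the optimal running time that holds with probability $1-1/n$ is $\Theta(\min\{n,\log W\})$. Without truthfulness, ratio $4$ is achieved in one round.
\end{corollary}

\end{document}
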